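# The Optimal Deterministic Smoothness of Non-Preemptive Makespan Scheduling on Identical Machines Is min{η², 1 + η²/3, 2}

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-clairvoyant scheduling with predictions, the scheduler receives an estimate of each job size that is correct within a factor $\eta$. Smoothness is the competitive ratio as a function of $\eta$. For makespan minimization on identical machines, Zhao and Zomaya (2026) bounded the optimal smoothness from both sides and asked to close the gap.

We close it for non-preemptive scheduling. When the number of machines is part of the input, the best smoothness of a deterministic algorithm that knows $\eta$ is exactly $\min\{\eta^2,\,1+\eta^2/3,\,2\}$, for every $\eta>1$. In particular, predictions have no worst-case value once $\eta\ge\sqrt3$. If jobs may be canceled and restarted, as Zhao and Zomaya allow, the same formula holds for $\eta^2\le4/3$ and for $\eta^2\ge2$. Between these values, we determine the optimum within a factor of $18/17$.

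## 1 Introduction

Makespan minimization on identical machines is well understood at two extremes. If the job sizes are known, the optimum can be approximated to any precision (Hochbaum and Shmoys, 1987). If they are unknown, list scheduling is $(2-\frac1m)$-competitive on $m$ machines, and no deterministic algorithm does better (Graham, 1966; Shmoys et al., 1995). A scheduler with predictions works between these extremes. We would like to know the best ratio at each level of accuracy, since this function says what a better predictor is worth.

Let every prediction be within a factor $\eta$ of the true size. Zhao and Zomaya (2026), improving on Bampis et al. (2023), placed the optimal smoothness between
$$\max\Big\{2-\frac1{\lfloor\eta^2\rfloor},\ 1+\frac{\eta^2-1}{\lceil\eta^2\rceil}\Big\}\quad\text{and}\quad\min\{\eta^2,2\}.$$
These bounds leave two basic questions open. When errors are small, can a scheduler that reacts to completions beat one that commits to the best schedule for the predictions? When errors are large, do the predictions always retain some value? We answer both in the negative for deterministic algorithms, in the worst case over the number of machines.

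**Non-preemptive scheduling.** We show that the optimal smoothness is $\min\{\eta^2,1+\eta^2/3,2\}$ (Theorem 4.1). Each piece belongs to a classical algorithm:

- For $\eta^2\le3/2$, it is optimal to follow a best schedule for the predictions.
- For $3/2\le\eta^2\le3$, it is optimal to run the longest predicted job first.
- For $\eta^2\ge3$, it is optimal to run list scheduling and ignore the predictions.

**Scheduling with restarts.** Zhao and Zomaya also let the scheduler cancel a job and restart it later, which gives it a way to test job sizes. We show that the optimal smoothness is unchanged for $\eta^2\le4/3$ and for $\eta^2\ge2$ (Theorem 5.1). For $4/3<\eta^2<2$ we do not obtain the exact value. There we prove a lower bound of $2/3+\eta^2/2$.

| $\eta^2$ | Bounds of Zhao and Zomaya | Non-preemptive (this paper) | With restarts (this paper) |
|---|---|---|---|
| $4/3$ | $[7/6,\ 4/3]$ | $4/3$ | $4/3$ |
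| $3/2$ | $[5/4,\ 3/2]$ | $3/2$ | $[17/12,\ 3/2]$ |
| $2$ | $[3/2,\ 2]$ | $5/3$ | $5/3$ |
| $3$ | $[5/3,\ 2]$ | $2$ | $2$ |

Table 1: Optimal deterministic smoothness at four error levels.

**Technical contributions.** The upper bounds follow from classical arguments, and our contribution is the matching lower bounds. The adversary of Zhao and Zomaya hides one large job among equal small ones. Ours forces the scheduler to produce a *ladder*: a set of job pairs that keep their machines busy for almost the optimal makespan, yet can be repacked on one machine fewer. The optimum uses the freed machine for a job that the scheduler starts late. For $\eta^2<2$, we use two classes of predictions and show that a scheduler can avoid the ladder only by delaying a long job too much.

## 2 Preliminaries

There are $m$ identical machines $M_1,\dots,M_m$ and $n$ independent jobs $J_1,\dots,J_n$, all available at time $0$. The number $m$ is part of the input. Job $J_j$ has a size $p_j^*>0$, revealed when it completes, and a prediction $p_j>0$, known at the start. The prediction error of an instance $I$ is
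$$\eta(I)=\max_j\max\{p_j/p_j^*,\ p_j^*/p_j\}.$$
We write $A(I)$ for the makespan of algorithm $A$, and $Opt(I)$ for the offline optimum. Throughout, $\mu=\eta^2$. Under the error bound $\eta$, a job with prediction $a\eta$ can have any size in $[a,a\mu]$.

A *run* is an uninterrupted period of processing of one job on one machine. A job completes as soon as one of its runs reaches its size, and this is its *final run*. In the *non-preemptive model*, every run is final. In the *restart model*, the scheduler may cancel a run, and the processing of that run is lost.

Algorithms are deterministic and complete all jobs using finitely many runs. They may leave machines idle, use unlimited computation, and depend on the error bound $\eta$. Their decisions depend only on the predictions and the completions observed so far. An adversary may therefore choose sizes during the execution, provided its choices agree with the past.

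### Related works

Algorithms with predictions go back to Lykouris and Vassilvitskii (2018) and Purohit et al. (2018). The quantity $\mu$ corresponds to the distortion of Azar et al. (2021). Ayalon and Cohen (2026) recently found the exact ratio of Smith's rule as a function of the distortion, for weighted completion time.

For makespan, Bampis et al. (2023) introduced our problem and showed that *Longest Predicted Job Size First (LPJF)* is $\min\{2(\eta^2+1)/3,2\}$-competitive. Chen and Tan (2025) tightened their lower and upper bounds for $m$ machines. Our analysis of LPJF adapts the argument of Graham (1969); we include it for completeness and claim no priority for it. The $\eta^2$ upper bound is from Zhao and Zomaya (2026). To our knowledge, the optimal smoothness over all $m$ was not previously determined.

The ladder is modeled on Graham's (1969) tight example for the longest-job-first rule. Achugbue and Chin (1981) showed that the ratio of list scheduling tends to $5/3$ when the sizes are within a factor of $2$, and to $2$ when they are within a factor of $3$. Lemma 4.4 below proves these two limits as lower bounds for all deterministic algorithms, including those that idle and restart.

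## 3 Optimal smoothness and upper bounds

Zhao and Zomaya measure smoothness only on instances whose predictions are guaranteed to be informative. For our error metric, their definition takes the following form, where $P(I)$ is the ratio of the largest job size to the smallest.

**Definition 3.1** (Smoothness). For $\eta>1$, let
$$s_A(\eta)=\sup\Big\{\frac{A(I)}{Opt(I)}\ :\ 1<\eta(I)\le\eta,\ \ \eta(I)<\sqrt{P(I)}\Big\}.$$
The *optimal smoothness* is $\inf_A s_A(\eta)$. We denote it by $s^{N}(\eta)$ in the non-preemptive model and by $s^{R}(\eta)$ in the restart model.

Clearly $s^R(\eta)\le s^N(\eta)$. Their device of adding one tiny job lets us drop the restriction to informative instances.

**Lemma 3.2.** *In either model, the optimal smoothness at $\eta>1$ equals the infimum of the competitive ratios achievable over all instances with $\eta(I)\le\eta$.*

LPJF lists the jobs by non-increasing prediction and starts the next job whenever a machine is free.

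**Theorem 3.3.** *On instances with $\eta(I)\le\eta$, following an optimal schedule for the predictions is $\eta^2$-competitive, and LPJF is $\min\{1+\eta^2/3,2\}$-competitive. Both algorithms are non-preemptive.*

The proofs are in Appendix A.

## 4 Identical machines without preemption

This section shows that the better of the two algorithms in Theorem 3.3 is always optimal.

**Theorem 4.1.** *For deterministic non-preemptive algorithms, with the number of machines part of the input, and for every $\eta>1$,*
$$s^N(\eta)=\min\Big\{\eta^2,\ 1+\frac{\eta^2}{3},\ 2\Big\}.$$

*Remark* 4.2. The smoothness in Theorem 4.1 is attained in polynomial time when $\eta^2\ge3/2$. For smaller $\eta$, it is attained in polynomial time up to any fixed $\epsilon>0$, by the algorithm of Zhao and Zomaya (2026, Theorem 5.4).

The proofs are in Appendix B, and we describe the construction here. We scale the instances so that the optimum is at most $6$. A set of jobs *fits on $b$ machines* if it has a schedule on $b$ machines with makespan at most $6$.

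Fix an integer $K\ge1$. For each *rung* $k\in\{0,\dots,K-1\}$, let
$$\tau_k=2+\frac kK,\qquad \ell_k=4-\frac{k+1}K .$$
Then $2\le\tau_k<3\le\ell_k<4$ and $\tau_k+\ell_k=6-1/K$. A *ladder* is a set of $12K$ jobs that consists, for each $k$, of six jobs of size at most $\tau_k$ and six of size at most $\ell_k$.

**Lemma 4.3.** *A ladder fits on $6K-1$ machines.*

For example, take $K=2$. Six pairs $(2,3.5)$ and six pairs $(2.5,3)$ keep twelve machines busy until time $5.5$. The same jobs fit on eleven machines, as two triples $(2,2,2)$, six pairs $(3.5,2.5)$, and three pairs $(3,3)$.

When $\mu\ge2$, the prediction $2\eta$ is compatible with every size in $[2,4]$. The adversary can then force a ladder directly.

**Lemma 4.4.** *Let $\mu\ge2$ and let $m$ be a multiple of $6$. On $m$ machines, every algorithm in the restart model has competitive ratio at least $\min\{1+\mu/3,2\}-1/m$ over the instances with $\eta(I)\le\eta$.*

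For $\eta^2\ge3$ and such $m$, Graham's ratio $2-1/m$ is therefore exactly optimal.

For $1<\mu\le2$ we use a *two-class instance*. It has $m+1$ *short* jobs with prediction $2\eta$ and $m$ *long* jobs with prediction $3\eta$. Fix two deadlines $S$ and $\theta$ with
$$4<S<6,\qquad S\le4\mu,\qquad 3<\theta\le 3S/4,\qquad \theta+2\ge S.\tag{1}$$
A short job is *late* if its final run starts at time $S$ or later. A long job is *late* if its final run starts at time $\theta$ or later.

**Definition 4.5** (Hard instance). A two-class instance is *hard* for $A$ if:

1. the short jobs have sizes in $[2,S/2]$ and the long jobs have sizes in $[3,\theta]$;
2. all $2m+1$ jobs fit on $m-1$ machines;
3. some job is late in the schedule of $A$.

**Lemma 4.6.** *Let $1<\mu\le2$ and assume (1). In either model, if $A$ has a hard instance, then some instance with $\eta(I)\le\eta$ satisfies $A(I)/Opt(I)\ge\min\{S+2\mu,\ \theta+3\mu\}/6$.*

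**Lemma 4.7.** *Assume (1) with $\theta=3S/4$. There is an $m$ for which every non-preemptive algorithm has a hard instance.*

The adversary for Lemma 4.7 counts the long jobs started at the beginning.

If there are few, it can afford to stretch them all to size $\theta$. No machine can then start two long jobs in time, so the scheduler must pair long jobs with short ones. The adversary turns these pairs into ladders.

If there are many, it gives a few of them the large sizes of a ladder and waits for short jobs to start as they finish. A scheduler that avoids this must use up its short jobs early, while long jobs still wait. The adversary then shrinks short jobs that are already running, and uses the saved space to stretch the chosen long jobs. One of the waiting long jobs becomes late.

## 5 Identical machines with restarts

This section treats the model of Zhao and Zomaya, in which runs may be canceled.

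**Theorem 5.1.** *Consider deterministic algorithms with restarts, with the number of machines part of the input. If $1<\eta^2\le4/3$ or $\eta^2\ge2$, then*
$$s^R(\eta)=\min\{\eta^2,\ 1+\eta^2/3,\ 2\}.$$
*If $4/3<\eta^2<2$, then*
$$2/3+\eta^2/2\ \le\ s^R(\eta)\ \le\ \min\{\eta^2,\ 1+\eta^2/3\},$$
*and these two bounds differ by a factor of at most $18/17$.*

Lemma 4.4 already covers $\eta^2\ge2$. For smaller errors, restarts create two difficulties. A canceled run commits the adversary to a lower bound on a job size. The scheduler can also cancel a short job to start a long one just before its deadline.

We handle the first difficulty by giving each machine a pair of sizes, which it hands to the first jobs that run long enough on it. We handle the second by requiring $\theta\le4$. A stretched long job then still fits beside a job of size $2$, so the adversary can stretch almost all long jobs at once.

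**Lemma 5.2.** *Assume (1) with $\theta=\min\{3S/4,4\}$. There is an $m$ for which every algorithm in the restart model has a hard instance.*

The proofs are in Appendix C.

## 6 Discussion

Zhao and Zomaya ask whether excluding uninformative predictions changes the achievable upper bounds. Lemma 3.2 shows that, for this problem, it does not change the optimal value. The point at which predictions lose their value is also unrelated to the spread $P(I)$ in their definition. It is the constant $\eta=\sqrt3$.

Our results have four limits.

- For $4/3<\eta^2<2$, we do not know whether restarts help.
- The lower bounds are for deterministic algorithms.
- The formula is a worst case over $m$, and a fixed number of machines may allow a better ratio.
- The optimal algorithm depends on whether $\eta^2\le3/2$. We do not claim that a single algorithm is optimal at every error level.

## 7 Conclusions

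We determined the optimal deterministic smoothness of non-preemptive makespan scheduling on identical machines at every error level. The same value holds with restarts, except possibly for $\eta$ between $2/\sqrt3\approx1.155$ and $\sqrt2\approx1.414$. Settling that interval would complete the picture for deterministic algorithms with restarts.

## A Proofs for Section 3

*Proof of Lemma 3.2.* The supremum in Definition 3.1 is over a subset of the instances with $\eta(I)\le\eta$. This gives one inequality.

For the other, fix $A$ and $0<\epsilon<1/\mu$. Given $I$ with $\eta(I)\le\eta$, let $a=\min_jp_j/\eta$. Every job has size at least $a$. Let $I^+$ be $I$ with an extra job of size $\epsilon a$ and prediction $\eta\epsilon a$. Then $\eta(I^+)=\eta$ and $P(I^+)\ge1/\epsilon>\eta^2$, so $I^+$ is counted in $s_A(\eta)$. Also, $Opt(I^+)\le(1+\epsilon)Opt(I)$.

Let $A'$ simulate $A$ on $I^+$, idling a machine whenever $A$ runs the extra job on it. Then
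$$A'(I)\le A(I^+)\le(1+\epsilon)\,s_A(\eta)\,Opt(I).$$
Let $\epsilon\to0$. ∎

*Proof of Theorem 3.3.* Let $T=Opt(I)$. An optimal assignment for $I$ has predicted makespan at most $\eta T$. Hence so does an optimal assignment for the predictions, and its true makespan is at most $\eta^2T$.

For LPJF, index the jobs in list order. Let $J_k$ be a job that completes last, and let $t$ be its start time. If $k\le m$, the makespan is $p_k^*\le T$, so assume $k>m$. All machines are busy before $t$, so $t\le T$ and the makespan is at most $2T$. It remains to prove the bound $1+\mu/3$ for $\mu\le3$.

Put $q=p_k/\eta$. The jobs $J_1,\dots,J_k$ have sizes at least $q$, and $p_k^*\le\mu q$. If $q\le T/3$, the makespan is at most $T+\mu T/3$.

Suppose $q>T/3$. An optimal schedule has at most two of $J_1,\dots,J_k$ on each machine, so at least $k-m$ machines have exactly two. Thus $q\le T/2$, and at least $2(k-m)$ of these jobs have size at most $T-q$. At least $k-m$ of those are among $J_1,\dots,J_m$, which start at time $0$. So there are $k-m$ completions by time $T-q$, and $t\le T-q$. The makespan is at most
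$$T+(\mu-1)q\le\frac{1+\mu}2\,T\le\Big(1+\frac\mu3\Big)T,$$
where the last step uses $\mu\le3$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.3.* The six jobs of size at most $\tau_0=2$ fit on two machines. The six of size at most $\ell_{K-1}=3$ fit on three. For $0\le k\le K-2$, pair the $\ell_k$-jobs with the $\tau_{k+1}$-jobs, using $\ell_k+\tau_{k+1}=6$. The total is $2+3+6(K-1)=6K-1$ machines. ∎

*Proof of Lemma 4.4.* Write $m=6K$ and, in this proof, let $S=6-1/K$. Present $2m+1$ jobs with prediction $2\eta$. Assign each rung to six machines, and put $t_i=\tau_k$ if $M_i$ has rung $k$. Then $S-t_i=\ell_k$.

**Adversarial strategy.** When a run on $M_i$ reaches length $t_i$ before time $S$, its job completes, unless:

- (a) $M_i$ has already completed a job; or
- (b) an earlier run of the same job reached length $t_i$.

No other job completes before $S$. By (b), each completion is consistent with the earlier runs of the job.

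Truncate all runs at time $S$. Since $S<6$, machine $M_i$ has at most two runs of length at least $2$. A run on $M_i$ that is longer than $t_i$ falls under (a) or (b), so it starts at time $t_i$ or later. Its length is thus at most $S-t_i$. There cannot be two such runs, since $3t_i>S$. Give $M_i$ two *slots*, of lengths $t_i$ and $S-t_i$. We have shown that its runs of length at least $2$ can be placed in distinct slots, each at least as long as its run.

**Final sizes.** At most $m$ jobs complete before $S$, and at most $m$ are running just before $S$. So some job $J$ is neither, and its final run starts at time $S$ or later. Give $J$ the size $\min\{2\mu,6\}$.

Fix $0<\epsilon<1/K$. Give every other unfinished job the size $\max\{2,z\}+\epsilon$, where $z$ is the length of its longest truncated run, or $0$ if it has none. No truncated run is longer than $\ell_0=4-1/K$, and $2\mu\ge4$. Hence all sizes lie in $[2,2\mu]$ and agree with the execution.

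**The optimum.** Consider the $2m$ jobs other than $J$. If a job has a truncated run of length at least $2$, put it in the slot of its longest run. Put the remaining jobs in the unused slots. Each size exceeds its slot by at most $\epsilon$, and the slot lengths form a ladder. By Lemma 4.3, with $J$ alone on the last machine, $Opt(I)\le6+3\epsilon$.

The makespan of the algorithm is at least $S+\min\{2\mu,6\}$. As $\epsilon\to0$, the ratio of these bounds tends to $\min\{1+\mu/3,2\}-1/m$. ∎

*Proof of Lemma 4.6.* By (1), the sizes in a hard instance respect the error bound. Take a late job, and let $t$ be the start time of its final run. Raise its size to $2\mu$ if it is short, or to $3\mu$ if it is long.

The execution is unchanged until the job's former completion time, so its final run still starts at time $t$ or later. The makespan is thus at least $S+2\mu$ or at least $\theta+3\mu$. The new size is at most $6$, and the other jobs fit on $m-1$ machines. Hence the optimum is at most $6$. ∎

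**Notation for the two-class instance.** Given (1), choose $K$ with $6-1/K\ge S$, and put
$$x_k=\min\{\tau_k,S/2\},\qquad y_k=\min\{\ell_k,\theta\}.$$
Then $y_0\ge\dots\ge y_{K-1}$, and
$$2\le x_k\le S/2,\qquad 3\le y_k\le\theta,\qquad x_k+y_k\ge S.\tag{2}$$
The last inequality holds because each of $\tau_k+\ell_k$, $S/2+3$, and $2+\theta$ is at least $S$.

Call a set of $2b$ jobs a *saving set* if it fits on $b-1$ machines. A ladder is a saving set, and so is a set of six jobs of size $2$.

**Lemma B.1.** *Suppose $2m+1$ jobs of size at most $6$ contain $L$ disjoint saving sets, and at most $L-2$ jobs outside these sets are larger than $3$. Then the jobs fit on $m-1$ machines.*

*Proof.* Let the saving sets contain $2B$ jobs in total. They fit on $B-L$ machines. Give each other job larger than $3$ its own machine, and pair up the rest on at most $m-B+1$ machines. The total is at most $(B-L)+(L-2)+(m-B+1)=m-1$. ∎

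*Proof of Lemma 4.7.* Since $\theta=3S/4$ and $S<6$, we have $\theta<5$ and $S/2+2\ge\theta$. Set
$$G=6(12K+2),\qquad N=6K(G+2),\qquad m=2N.$$
No job completes before time $2$, so the schedule on $[0,2)$ does not depend on the sizes. Call the jobs started in this interval *early*. They are the first jobs on distinct machines. Let $g$ be the number of early long jobs.

**Case 1 ($g\le G$).** The adversary fixes the size of each job when it starts, taking simultaneous starts in a fixed order.

A short job is *eligible* unless it is the second short job on its machine. At least half of the short jobs are eligible. The first $N$ eligible jobs are *marked*, and each rung is assigned to $6(G+2)$ of them. The sizes are as follows.

- A marked job with rung $k$ has size $x_k$. Every other short job has size $S/2$.
- An early long job has size $\theta$.
- A long job that is the second job on its machine, and follows a marked job with rung $k$, has size $y_k$.
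- Every other long job has size $3$.

*The jobs fit.* Pair each long job covered by the third rule with the marked job before it. Pair each remaining marked job with an unused long job that is not early; such a job has size $3$. There are enough long jobs because $m-g\ge N$. These pairs form $G+2$ ladders. Outside them, only the $g\le G$ early long jobs are larger than $3$. Lemma B.1 applies.

*Some job is late.* No long job completes before $\theta$: an early one has size $\theta$, and any other completes at time $5$ or later. So if a machine runs two long jobs, the second is late.

Otherwise, each machine runs exactly one long job, and some machine also runs at least two short jobs. Consider the first two jobs on that machine.

- *Both are short.* The second is not marked. The long job starts no earlier than $2+S/2\ge\theta$.
- *Long, then short.* The third job is short and starts no earlier than $\theta+2\ge S$.
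- *Short, then long.* Their sizes sum to $x_k+y_k$ or to $S/2+3$. The third job is short and starts no earlier than $S$.

In each case a job is late.

**Case 2 ($g>G$).** Select $12K$ early long jobs, and assign each rung to twelve of them. Define an instance $I_1$ as follows.

- A selected job with rung $k$ has size $y_k$. Every other long job has size $3$.
- A short job started at time $t$ has size $\min\{S/2,\ \max\{2,S-t\}\}$.

In particular, the early short jobs have size $S/2$. On every machine, the first job completes no earlier than $S/2$, and so the second completes no earlier than $S$. Some machine runs three jobs, and its third job is late.

Let $q_k$ be the number of short jobs that start at time $y_k$ or later in $I_1$. By (2), each of them has size at most $\max\{2,S-y_k\}\le x_k\le\tau_k$.

**Case 2.1 ($q_k\ge12(k+1)$ for every $k$).** For $k=0,1,\dots,K-1$ in turn, choose twelve unused short jobs of size at most $\tau_k$. Together with the selected jobs they form two ladders. All other jobs have size at most $3$. By Lemma B.1, $I_1$ is hard.

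**Case 2.2 ($q_k<r:=12(k+1)$ for some $k$).** Obtain $I_2$ from $I_1$ by two changes:

- raise the $r$ selected jobs with rungs $0,\dots,k$ to size $\theta$;
- set the size of every short job that is not early to $2$.

A raised job has size at least $y_k$ in both instances. A short job that is not early completes no earlier than $4>y_k$ in both. So no changed job completes before $y_k$, and the two executions coincide on $[0,y_k)$. Since $y_k\le\theta$, at most $q_k<r$ short jobs start at time $\theta$ or later in $I_2$.

*Some job is late.* In $I_2$, the first job on every machine still completes no earlier than $S/2$. A third job therefore starts no earlier than $S/2+2\ge\theta$. On the $r$ machines of the raised jobs, even the second job starts no earlier than $\theta$. Hence at most $2m-r$ jobs start before $\theta$, and at least $r+1$ do not. One of the latter is long, and it is late.

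*The jobs fit.* At most $m-g$ short jobs are early, so more than $G$ short jobs have size $2$. They provide $12K+2$ disjoint saving sets. Only the $12K$ selected jobs can be larger than $3$. By Lemma B.1, $I_2$ is hard. ∎

*Proof of Theorem 4.1.* Theorem 3.3 gives the upper bound. By Lemma 3.2, we may use any instance with $\eta(I)\le\eta$ for the lower bound.

If $1<\mu<3/2$, take $S=4\mu$ and $\theta=3\mu$. Lemmas 4.6 and 4.7 give the bound $\mu$.

If $3/2\le\mu\le2$, take $\theta=3S/4$ and let $S$ increase to $6$. The same lemmas give
$$\min\{6+2\mu,\ 9/2+3\mu\}/6=1+\mu/3.$$

If $\mu\ge2$, let $m\to\infty$ in Lemma 4.4. ∎

## C Proofs for Section 5

*Proof of Lemma 5.2.* We keep $K$, $x_k$, and $y_k$ from Appendix B, now with $\theta\le4$. Set $H=12K$ and $m=6K(H+2)+H$.

The *minimum size* of a job is $2$ if it is short and $3$ if it is long. A job is *tested* when one of its runs first reaches its minimum size. That run is its *test run*. The adversary fixes the size of a job at its test.

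As before, the schedule on $[0,2)$ does not depend on the sizes. Call a machine *occupied* if a run of a long job starts on it before time $2$ and is not canceled before time $2$. Call the other machines *free*, and let $h$ be their number. We use three facts.

- **(F1)** A run of a long job that starts before time $2$ and has length at least $3$ is on an occupied machine.
- **(F2)** A run of a short job that starts before time $2$ and has length at least $2$ is on a free machine.
- **(F3)** Suppose a job has minimum size $a$ and a run of length at least $a$ that starts before time $a$. Then this is its test run, and it is the first job of its class tested on that machine.

Facts (F1) and (F2) hold because the run is in progress just before time $2$. Fact (F3) holds because no earlier test of that class can have taken place.

**Adversarial strategy.** Each machine $M_i$ receives a pair $(u_i,v_i)$, specified below, with
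$$2\le u_i\le S/2,\qquad 3\le v_i\le\theta,\qquad u_i+v_i\ge S.$$
The first short job tested on $M_i$ gets size $u_i$. The first long job tested on $M_i$ gets size $v_i$. All other jobs get their minimum size, apart from one exception in Case 2.

View the $u_i$ and $v_i$ as $2m$ slots. A job that is the first of its class tested on $M_i$ takes the corresponding slot. A job of minimum size can take any unused slot of its class. Thus all jobs can be placed in slots, except for one short job and the exceptional jobs of Case 2.

One more fact is common to both cases.

- **(F4)** If the first two final runs on $M_i$ belong to a short job and then a long job, the second ends no earlier than $S$.

Otherwise it ends before $6$. The long job's run then starts before time $3$, and the short job's run starts before time $1$. By (F3), their sizes are $v_i$ and $u_i$. This contradicts $u_i+v_i\ge S$.

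**Case 1 ($h\ge H$).** Choose $12K$ free machines, and give each pair $(x_k,y_k)$ to twelve of them. Give every other machine the pair $(2,\theta)$.

*The jobs fit.* The slots of the chosen machines form two ladders and need $12K-2$ machines. Every other pair of slots fits on one machine, since $2+\theta\le6$. With one machine for the remaining short job, the total is $m-1$.

*Some job is late.* Suppose a long job completes before $\theta\le4$. Its final run then starts before time $1$. By (F1) and (F3), its size is $\theta$, a contradiction. So if a machine has final runs of two long jobs, the second is late.

Otherwise, each machine completes exactly one long job, and some machine also completes at least two short jobs. Consider its first two final runs.

- *Both are short.* The final run of the long job starts no earlier than $4\ge\theta$.
- *Long, then short.* The third final run starts no earlier than $\theta+2\ge S$.
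- *Short, then long.* The third final run starts no earlier than $S$, by (F4).

In each case a job is late.

**Case 2 ($h<H$).** Choose $6K(H+2)$ occupied machines, and give each pair $(x_k,y_k)$ to $6(H+2)$ of them. Give every other machine the pair $(S/2,3)$. The exception is that the second short job tested on a free machine also gets size $S/2$.

*The jobs fit.* The slots of the chosen machines form $H+2$ ladders, and every other pair of slots fits on one machine. So the slots need $m-(H+2)$ machines. There are at most $H$ exceptional jobs and at most one other job without a slot. Giving each its own machine uses at most $m-1$ machines in total.

*Some job is late.* Some machine $M_i$ has three final runs. Let $J$ and $J'$ be the first two jobs that it completes. We show that $J'$ completes no earlier than $S$, which makes the third job late.

Suppose instead that $J'$ completes before $S<6$. The two jobs cannot both be long, and (F4) excludes a short $J$ followed by a long $J'$. So $J'$ is short, and its final run starts before time $4$.

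If $J$ is short, its final run starts before time $2$. By (F2) and (F3), $M_i$ is then free and $J$ has size $S/2$. If $J$ is long, its size is at least $3>S/2$. In either case, $J'$ must be smaller than $S/2$.

If the test run of $J'$ preceded its final run, it would start before time $2$. Then (F2) and (F3) would give $J'$ the size $S/2$. So $J'$ is tested in its final run, on $M_i$. Two possibilities remain.

- *$J$ is short.* Then $M_i$ is free. At most two jobs are tested on it before time $6$, so $J'$ is the first or second short job tested there. It has size $S/2$, a contradiction.
- *$J$ is long.* Its final run starts before time $1$, so it has size $v_i$ by (F3). This run ends no earlier than time $3$, and the final run of $J'$ starts before time $4$. There is no room on $M_i$ for an earlier test of a short job, so $J'$ has size $u_i$. This contradicts $u_i+v_i\ge S$.

In both cases the instance is hard. ∎

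*Proof of Theorem 5.1.* The upper bounds follow from Theorem 3.3. We again use Lemma 3.2 for the lower bounds. For $\mu\ge2$, let $m\to\infty$ in Lemma 4.4.

If $1<\mu<3/2$, take $S=4\mu$ and $\theta=\min\{3\mu,4\}$. Lemmas 4.6 and 5.2 give the bound $\min\{\mu,\ 2/3+\mu/2\}$. This equals $\mu$ for $\mu\le4/3$, and $2/3+\mu/2$ otherwise.

If $3/2\le\mu<2$, let $S$ increase to $6$ with $\theta=4$. The same lemmas give
$$\min\{1+\mu/3,\ 2/3+\mu/2\}=2/3+\mu/2.$$

Finally, the quotient $\min\{\mu,1+\mu/3\}/(2/3+\mu/2)$ increases on $[4/3,3/2]$ and decreases on $[3/2,2]$. Its value at $\mu=3/2$ is $18/17$. ∎
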